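# Norm Penalties Do Not Learn Deep Representations, Provably

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether weight decay makes an overparametrized network learn a transferable representation from $T$ source tasks that have $n_1$ samples each and share $k$ features. Du, Hu, Kakade, Lee and Lei gave a positive answer for one hidden layer. They asked whether it extends to all deep models, and which other capacity controls work.

First, we show that it does not extend. With $L$ hidden ReLU layers, weight decay needs $n_1=\tilde\Omega(k^L)$ samples per task, even for noiseless linear tasks on Gaussian inputs. Below this threshold, for every choice of regularization coefficients, every approximate minimizer gives a representation whose norm-bounded linear probes retain 90% of the error of the zero predictor. Additional tasks help only logarithmically, and residual connections do not remove the exponential dependence on depth.

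Next, we show that no fixed unitarily invariant norm repairs this. Each one requires either $k^{\Omega(L)}$ samples per task, or nearly as many as the input dimension $d$.

Finally, we show that weight decay with a cap on spectral norms succeeds at every depth and width. It needs $\mathrm{poly}(k,L)(1+d/T)$ samples per task, up to a logarithm.

## 1 Introduction

A standard approach to *few-shot learning* trains one large network on many source tasks, freezes its last hidden layer, and fits a linear probe for the target task. In theory this is usually justified by an explicit bottleneck of dimension $k$. Networks used in practice have no such bottleneck, and their capacity is controlled by weight decay.

Du et al. (2020) showed that a norm penalty can replace the bottleneck. For two-layer linear and ReLU networks they gave target risk bounds with leading terms
$$\sigma\bar R\Big(\sqrt{\mathrm{Tr}(\Sigma)/(n_1T)}+\sqrt{\|\Sigma\|/n_2}\Big),$$
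where $\bar R$ measures the norm of the teacher, $\Sigma$ is the feature covariance, and $n_2$ is the target sample size. The dimension-like quantity $\mathrm{Tr}(\Sigma)$ is divided by the *total* number of source samples, so the tasks pool their data.

They left deep networks open. The known norm-based bounds there involve a product of Frobenius norms, which is about $k^{L/2}$ for a network carrying $k$ features through $L$ layers. Such bounds hold uniformly over a class of networks, so they might be very loose for the network that weight decay actually selects. This leaves the question:

> *Which forms of capacity control make a wide, **deep** network learn a shared representation from a few samples per task?*

First, we show that the exponential dependence on depth is real. It occurs for the minimizer itself, in the simplest instance of the problem. For linear tasks with Gaussian inputs, weight decay fails unless $n_1\ge k^L/\mathrm{polylog}$, for each fixed $L$. When $d=k$, least squares applied to each task separately needs only $O(k)$ samples. Each further hidden layer thus costs another factor of $k$. Residual networks also require $k^{\Omega(L)}$ samples per task.

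Second, we rule out every penalty built from a fixed unitarily invariant norm of the hidden layers. This includes the nuclear, Schatten and spectral norms. Norms that grow polynomially with rank are exponentially sensitive to depth. All other norms fail to pool the data.

Third, we show that weight decay pools the data at every depth once the spectral norm of each layer is capped at one. This holds for deep nonlinear teachers, general subgaussian inputs and unrestricted width.

The lower bounds come from comparing two costs. To generalize, a network must carry order $k$ bits about its input through every layer, and it pays for them at every layer. To interpolate, it only has to distinguish the training points of each task, which takes $O(\log(n_1T))$ coordinates. It pays for memorizing the labels just once, in the heads. As depth grows, memorizing becomes the cheaper option.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. We then treat four settings:

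- Section 4: weight decay in deep ReLU networks.
- Section 5: general norms on the layers.
- Section 6: residual networks.
- Section 7: weight decay with a spectral cap.

Section 8 concludes. Most proofs are in the appendices.

## 2 Related Work

Guarantees for multitask representation learning include those of Maurer et al. (2016), Du et al. (2020), Tripuraneni et al. (2020) and Zhang et al. (2024). Cai et al. (2026) give sharp rates for shared subspaces, and Boursier et al. (2022) analyze the nuclear norm with few samples per task. These results assume a representation class of controlled complexity or treat shallow models. They do not determine what weight decay selects in a wide deep network.

Neyshabur et al. (2015) and Golowich et al. (2018) bound the complexity of deep networks by products of Frobenius norms. The lower bounds of Golowich et al. concern the Rademacher complexity of the whole class, whereas ours concern the risk of every minimizer. Parkinson et al. (2024) show that under weight decay depth three can need far fewer samples than depth two, with no superpolynomial separation in the other direction. We obtain a separation in that other direction for multitask learning at larger depth.

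The closest work concerns the bias of deep networks toward low rank (Jacot, 2023; Timor et al., 2023; Súkeník et al., 2024). In particular, Jacot observed that a finite data set can be fitted through a one-dimensional bottleneck, so that excessive depth underestimates rank. Our comparison of costs builds on that observation. To our knowledge, the following are new: a lower bound on transfer risk for all approximate minimizers, the exponent $L$, the failure of additional tasks to help, and the impossibility result for all unitarily invariant norms.

Two of our tools are adapted from earlier work. Claim 4.2 is a nonlinear use of the multiplicativity of entropy numbers (Carl and Stephani, 1990). Section 7 uses the column sampling of Drineas et al. (2006), which Hsu et al. (2021) applied to obtain single-task bounds in terms of stable ranks.

## 3 Notation and Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j(W)$ for the $j$-th singular value, padded with zeros. The ReLU is $(\cdot)_+$. The letters $C,c$ and the symbol $\lesssim$ refer to universal constants, which may change between occurrences. We use standard subgaussian and subexponential concentration as in Vershynin (2018).

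**Problem setup.** Source task $t\in[T]$ provides $n_1$ independent samples
$$y_{t,i}=f_t^*(x_{t,i})+z_{t,i},\qquad x_{t,i}\sim p,\quad z_{t,i}\sim\mathcal N(0,\sigma^2).$$
The case $\sigma=0$ is allowed. Put $\Gamma=1+\sigma^2$. The learner trains a representation with $L$ hidden layers,
$$\phi(x)=\big(W_L\cdots(W_2(W_1x)_+)_+\cdots\big)_+,$$
together with heads $a_1,\dots,a_T$, which form the rows of a matrix $A$. The training loss is
$$\hat{\mathcal L}=\frac1{n_1T}\sum_{t,i}\big(y_{t,i}-\langle a_t,\phi(x_{t,i})\rangle\big)^2 .$$

For the target task $f^*_{T+1}$, a probe $v$ has excess risk $\mathrm{ER}(v)=\mathbb E_x(\langle v,\phi(x)\rangle-f^*_{T+1}(x))^2$. As in Du et al., probes are bounded in norm. We allow $K$ times the root mean square norm of the source heads, and define the *probe risk*
$$\mathrm{PR}_K=\mathbb E_{f^*_{T+1}}\ \min_{\|v\|\le K\|A\|_F/\sqrt T}\mathrm{ER}(v).$$
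A lower bound on $\mathrm{PR}_K$ applies however many target samples are available.

**Data assumption.** All lower bounds use the following instance.

**Assumption 3.1 (linear teacher).** We have $p=\mathcal N(0,I_d)$ and $f_t^*(x)=\langle w_t^*,B^{*\top}x\rangle$. The matrix $B^*\in\mathbb R^{d\times k}$ has orthonormal columns, and $\|w_t^*\|=1$. The target head $w^*_{T+1}$ is uniform on the unit sphere.

The zero probe has risk $1$. The source heads are otherwise arbitrary. In particular, they may satisfy the diversity condition $\sigma_k^2([w_1^*,\dots,w_T^*])\gtrsim T/k$.

For a failure probability $\delta\in(0,1/2)$ and large universal constants $C_1,C_2$, set
$$m=\lceil C_1\log(2n_1T/\delta)\rceil,\qquad M=\lceil C_2n_1^2m^6\rceil .$$
For $\alpha\ge1$, an *$\alpha$-approximate minimizer* is a network whose objective is at most $\alpha$ times the infimum.

## 4 Weight Decay in Deep Networks

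We allow a separate coefficient for each layer:
$$\text{minimize}\quad\hat{\mathcal L}+\lambda_0\|A\|_F^2+\sum_{\ell=1}^L\lambda_\ell\|W_\ell\|_F^2 .\tag{1}$$

**Theorem 4.1 (main theorem for weight decay).** *Under Assumption 3.1, let $\alpha,K\ge1$ and let all hidden widths be at least $M$. Suppose that*
$$\Gamma K^2\alpha^{L+1}m^3\,n_1\le\Big(\frac{k}{CLm}\Big)^{L}.\tag{2}$$
*Then with probability at least $1-\delta$, simultaneously for all $\lambda_0,\dots,\lambda_L>0$, every $\alpha$-approximate minimizer of (1) has $\mathrm{PR}_K\ge0.9$.*

The proof is in Appendix A. For fixed $L,K,\alpha,\sigma$ and polynomially many tasks, (2) reads $n_1\le k^L/\mathrm{polylog}(k)$. At $L=1$ this agrees with the two-layer theory, in which order $k$ samples per task suffice when $T$ is large. The number of tasks enters only through $\log T$. Tuning the coefficients on validation data cannot help, since the conclusion holds for all of them at once.

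The failure is also robust. Suppose $n_1,T,K$ are polynomial in $k$, and $L\to\infty$ with $L=k^{o(1)}$. Then one can take $\alpha=k^{1-o(1)}$. Every network with a useful representation therefore has an objective nearly $k$ times the optimum.

The exponent has the right order. Theorem 7.1 shows that $k^{O(L)}(1+d/T)\log(dT)$ samples per task suffice for constant error when $2\le L\le k$ and $\sigma=O(1)$.

We prove here the step that produces the exponent. Let $\bar\sigma_b(W)=\frac1b\sum_{j\le b}\sigma_j(W)$, so that $\bar\sigma_b(W)\le\|W\|_F/\sqrt b$.

**Claim 4.2 (covering the image of a network).** *Let $b\ge1$ be an integer. A matrix $W$ maps any ball of radius $r$ into a union of at most $6^b$ balls of radius $2r\bar\sigma_b(W)$. Consequently, $\phi$ maps any ball of radius $r$ into a union of at most $6^{bL}$ balls of radius $r\prod_{\ell}2\bar\sigma_b(W_\ell)$.*

*Proof.* By translation and scaling, consider the unit ball. Let $s=\bar\sigma_b(W)$, and assume $s>0$. In the singular basis, the first $b$ coordinates of the image lie in the ellipsoid $E$ with semi-axes $\sigma_1,\dots,\sigma_b$. The remaining coordinates have norm at most $\sigma_{b+1}\le s$.

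Let $E'$ be the ellipsoid with semi-axes $\sigma_j+s$. It contains both $E$ and the centered ball of radius $s$. Take a maximal $s$-separated subset of $E$. The balls of radius $s/2$ around its points are disjoint and lie in $\frac32E'$. Comparing volumes and applying the AM–GM inequality, their number is at most
$$3^b\prod_{j\le b}(1+\sigma_j/s)\le6^b .$$
Every point of the image is within $\sqrt2\,s$ of one of these points.

The ReLU is $1$-Lipschitz, so it maps a ball into a ball of the same radius. Applying the first statement to each ball at each layer gives the second. ∎

**Remark 4.1 (source tasks).** Under diversity, the source predictors fail too. Let $W^*=[w_1^*,\dots,w_T^*]$ satisfy $\sigma_k^2(W^*)\ge T/(K^2k)$. Applying Claim A.3 to $V=(W^*W^{*\top})^{-1}W^*A$ shows that the average source excess risk is at least $0.9/K^2$.

**Remark 4.2 (biases).** All our lower bounds remain true if the hidden layers have unpenalized biases. Translations affect neither Claim 4.2 nor Lipschitz constants, and our comparison networks use no biases.

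## 5 General Layer Norms

One may hope that another norm avoids the problem. Let $\mathsf N$ be a unitarily invariant norm, given by a symmetric gauge function of the singular values. Write $\omega(j)=\mathsf N(I_j)$, with $\omega(0)=0$, and normalize $\omega(1)=1$. For the Schatten $p$-norm, $\omega(j)=j^{1/p}$. Consider
$$\text{minimize}\quad\hat{\mathcal L}+\lambda_0\|A\|_F^2+\sum_{\ell=1}^L\lambda_\ell\,\mathsf N(W_\ell)^2 .\tag{3}$$

**Theorem 5.1 (main theorem for general norms).** *Under Assumption 3.1, let $\alpha,K\ge1$ and $b=\lfloor k/(400(L+1))\rfloor$. Suppose that one of the following holds.*

*(a) All widths are at least $M$, and*
$$\Gamma K^2\alpha^{L+1}m^3\,n_1\le\Big(\frac{\omega(b)}{C\,\omega(m)}\Big)^{2L}.$$

*(b) All widths are at least $2d$, and*
$$\Gamma K^2\alpha^{L+1}m\,n_1\le\frac{d}{C\,\omega(2d)^{2L}} .$$

*Then with probability at least $1-\delta$, simultaneously for all positive coefficients, every $\alpha$-approximate minimizer of (3) has $\mathrm{PR}_K\ge0.9$.*

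Part (a) applies to norms that charge heavily for rank. The minimizer then memorizes through a narrow channel. Part (b) applies to norms that charge little for rank, such as the spectral norm. It is then cheaper to pass the whole input to the heads and let each head interpolate its own data. Every norm falls into one of these cases.

**Corollary 5.2 (no fixed norm pools the data).** *Fix any unitarily invariant norm, any $c_0>0$, and $\sigma\le1$. There are a depth $L\ge2$ and infinitely many pairs $(k,d)$ with the following property. Under Assumption 3.1, if*
$$n_1\le(kL\log d)^{c_0},\qquad T\le(dkL)^{c_0},\qquad K\le(kL)^{c_0},$$
*and the widths are large enough, then with probability at least $0.99$ every minimizer of (3), for all positive coefficients, has $\mathrm{PR}_K\ge0.9$.*

The proofs are in Appendix A.

## 6 Residual Networks

Skip connections carry features through the layers at no cost, so they might be expected to solve the problem. In this section the representation is $\phi=h_L$, where
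$$h_0=W_0x,\qquad h_\ell=h_{\ell-1}+U_\ell(V_\ell h_{\ell-1})_+ .$$
We minimize $\hat{\mathcal L}+\lambda\Omega$ with
$$\Omega=\|W_0\|_F^2+\sum_{\ell=1}^L\big(\|U_\ell\|_F^2+\|V_\ell\|_F^2\big)+\frac\tau T\|A\|_F^2 .\tag{4}$$
The choice $\tau=T$ is ordinary weight decay, and $\tau=1$ averages the penalty over the heads.

**Theorem 6.1 (main theorem for residual networks).** *Under Assumption 3.1, let $\alpha,K\ge1$ and let all widths be at least $2M$. Suppose that*
$$\Gamma m^9n_1^3\le\Big(\frac{k}{C\alpha^2K^2L^4m^2}\Big)^{L+1}.$$
*Then with probability at least $1-\delta$, simultaneously for all $\lambda>0$ and $\tau\ge1$, every $\alpha$-approximate minimizer has $\mathrm{PR}_K\ge0.9$.*

The proof is in Appendix B. The residual blocks can amplify a few coordinates exponentially at a cost linear in depth, and this makes memorization cheap. The theorem covers probes with $K$ up to nearly $\sqrt k$, a narrower range than in Theorem 4.1.

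## 7 Weight Decay with a Spectral Cap

The constructions in Theorems 4.1 and 6.1 rely on amplification, which a spectral cap prevents. The construction in Theorem 5.1(b) relies on width being cheap, which weight decay prevents. We therefore combine the two. For $\varepsilon\in(0,1)$ and a cap $s\in[1,\infty]$, return to the network of Section 3 and solve
$$\min_{\|W_\ell\|\le s}\ \hat{\mathcal L}+\frac{\varepsilon}{T}\|A\|_F^2+\frac{\varepsilon}{kL}\sum_{\ell=1}^L\|W_\ell\|_F^2 .\tag{5}$$
On the target task, let $\hat v$ minimize the squared loss on $n_2$ samples subject to $\|v\|\le K\|A\|_F/\sqrt T$, with $K=\sqrt{k/\varepsilon}$.

**Assumption 7.1 (subgaussian input).** For every unit vector $u$ and every $\theta\in\mathbb R$, we have $\mathbb E_{x\sim p}e^{\theta\langle u,x\rangle}\le e^{\theta^2/2}$.

**Assumption 7.2 (deep teacher).** We have $f_t^*=\langle a_t^*,\phi^*\rangle$ with $\|a_t^*\|\le2$ for $t\in[T+1]$. The map $\phi^*$ is a network with $L\ge2$ hidden layers, no wider than the student, satisfying $\|W_\ell^*\|\le1$ and $\|W_\ell^*\|_F^2\le2k$.

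**Assumption 7.3 (coherent target).** We have $a^*_{T+1}=\sum_t\xi_ta_t^*$ for a random $\xi\in\mathbb R^T$, independent of the samples, with $\|\mathbb E\,\xi\xi^\top\|\lesssim1/T$.

A diverse linear teacher satisfies all three. Take $W_1^*=[B^*,-B^*]^\top/\sqrt2$, later layers $I_{2k}$, heads $a_t^*=\sqrt2(w_t^*,-w_t^*)$, and $\xi=(W^*)^\dagger w^*_{T+1}$.

**Theorem 7.1 (main theorem for capped weight decay).** *Under Assumptions 7.1–7.3, put*
$$R=\frac{C\Gamma kL}{\varepsilon},\qquad\bar s=\min\{s,\sqrt R\},\qquad Q=(R\,\bar s^{\,L})^{C}.$$
*Suppose $n_1\ge Q(1+d/T)\log(dT/\delta)$ and $n_2\ge Q$. Then with probability at least $1-\delta$ over the source samples, every minimizer of (5) satisfies*
$$\mathrm{PR}_K\le\mathbb E\,\mathrm{ER}(\hat v)\lesssim\varepsilon,$$
*where the expectation is over the target task and its samples.*

The proof is in Appendix C. With $s=1$, the quantity $Q$ is polynomial in $k$, $L$, $\Gamma$ and $1/\varepsilon$, and does not depend on width. Apart from a logarithm, the input dimension is paid for by the total sample size $n_1T$. This is the guarantee that Corollary 5.2 rules out for every fixed norm. With $s=\infty$, problem (5) is plain weight decay, and we obtain the $k^{O(L)}$ upper bound quoted in Section 4.

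**Remark 7.1 (rates).** The exponent in $Q$ is large and has not been optimized. Theorem 7.1 establishes polynomial sample complexity and pooling. It does not recover the square-root rates of the two-layer theory.

## 8 Conclusion

The benefit of norm-based capacity control in two-layer networks does not carry over to deep networks. Weight decay has sample complexity exponential in depth even on linear tasks, and neither skip connections nor another fixed unitarily invariant norm removes the obstruction. Adding a spectral cap restores pooling at every depth.

Our lower bounds concern approximate global minimizers and probes of bounded norm. They do not say that gradient descent fails, and weight decay has been observed to improve linear probing in practice (Han et al., 2026). They do show that, in the regime of Theorem 4.1, any method that learns a good representation must stay far from the optimum of the penalized objective. Whether gradient descent does so, and how to solve (5) efficiently, remain open.

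## A Proofs of Theorems 4.1 and 5.1

We establish three claims and then combine them. Two technical lemmas are deferred to Section A.1. Let $P\in\mathbb R^{m\times d}$ select the first $m$ coordinates, and write $u_{t,i}=Px_{t,i}$.

**Claim A.1 (interpolation from few coordinates).** *Suppose $m\le d$. With probability at least $1-\delta$, there are $G\in\mathbb R^{M\times m}$ with $\|G\|\le2$ and heads $\bar a_t\in\mathbb R^M$ such that, for all $t$ and $i$,*
$$\langle\bar a_t,(Gu_{t,i})_+\rangle=y_{t,i},\qquad\|\bar a_t\|^2\le H:=C\Gamma m^3n_1 .$$

*Proof.* With probability at least $1-\delta$, for all $t$ and all $i\ne j$,
$$m/2\le\|u_{t,i}\|^2\le2m,\qquad|\cos\angle(u_{t,i},u_{t,j})|\le1/2,\qquad y_{t,i}^2\le\Gamma m .$$
Indeed, there are at most $3n_1^2T$ conditions, each failing with probability at most $2e^{-cm}$. Fix such data.

For $g\sim\mathcal N(0,I_m)$ we have (Cho and Saul, 2009)
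$$\mathbb E(g^\top u)_+(g^\top u')_+=\|u\|\|u'\|\,\kappa(\cos\angle(u,u')),$$
where $\kappa(0)=\frac1{2\pi}$, $\kappa'(0)=\frac14$ and $\kappa''(\theta)=\frac1{2\pi}(1-\theta^2)^{-1/2}$. Hence the power series of $\kappa$ has nonnegative coefficients. The coefficient of $\theta^{2j+2}$ is
$$\frac{\binom{2j}{j}4^{-j}}{2\pi(2j+1)(2j+2)}\ge c\,(j+1)^{-5/2}.$$

We now use a standard Hadamard-power argument (e.g. Oymak and Soltanolkotabi, 2020). Choose an even $r$ with $\log_2(2n_1)\le r\le m$. All entrywise powers of the cosine matrix of task $t$ are positive semidefinite. The $r$-th power has unit diagonal, and its off-diagonal entries sum to at most $1/2$ in each row. It therefore dominates $I/2$. It follows that the kernel matrix of each task dominates $c\,m^{-3/2}I$.

Draw $G$ with independent $\mathcal N(0,1/M)$ entries. Each inner product $\langle(Gu_{t,i})_+,(Gu_{t,j})_+\rangle$ is an average of $M$ independent variables with subexponential norm $O(m)$. By Bernstein's inequality and a union bound, with probability at least $0.9$ all of them are within $Cm^{3/2}/\sqrt M$ of their means. Also $\|G\|\le2$ with probability at least $0.9$. Fix a matrix $G$ with both properties.

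Each Gram matrix then differs from its kernel matrix by at most $Cn_1m^{3/2}/\sqrt M$ in spectral norm. By the choice of $M$, it dominates $(c/2)m^{-3/2}I$. The minimum-norm interpolating head thus satisfies $\|\bar a_t\|^2\lesssim m^{3/2}\sum_iy_{t,i}^2\le\Gamma m^{5/2}n_1$. ∎

For a network, write $\Pi=\|A\|_F\prod_\ell\mathsf N(W_\ell)$.

**Claim A.2 (comparison with an interpolator).** *Suppose some network has $\hat{\mathcal L}=0$ and product $\Pi_0$. Then every $\alpha$-approximate minimizer of (3) has $\Pi^2\le\alpha^{L+1}\Pi_0^2$.*

*Proof.* Let $\bar\lambda$ be the geometric mean of $\lambda_0,\dots,\lambda_L$. By the AM–GM inequality, the objective of any network is at least $(L+1)\bar\lambda\Pi^{2/(L+1)}$.

Multiplying the $L+1$ matrices of the interpolator by positive scalars with product one preserves its predictions. Choosing the scalars to equalize the penalty terms gives objective $(L+1)\bar\lambda\Pi_0^{2/(L+1)}$. (If $\Pi_0=0$, the zero network interpolates.) Comparing the two expressions proves the claim. ∎

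**Claim A.3 (from covering to risk).** *Let $k$ exceed a universal constant. Call a matrix $V$ with $k$ rows admissible if $\|V\|_F\le K\sqrt{k/T}\,\|A\|_F$. Suppose that for every admissible $V$, the map $V\phi$ sends every ball of radius $2\sqrt k$ into a union of at most $e^{0.005k}$ balls of radius $0.03\sqrt k$. Then*
$$\mathbb E\|V\phi(x)-B^{*\top}x\|^2\ge0.9k$$
*for every admissible $V$, and $\mathrm{PR}_K\ge0.9$.*

*Proof.* Write $x=B^*\zeta+x_\perp$, where $\zeta\sim\mathcal N(0,I_k)$ is independent of $x_\perp$. For each fixed $x_\perp$, Lemma A.5 applies to $\zeta\mapsto V\phi(B^*\zeta+x_\perp)$. This gives the first statement.

Now let $O$ be an orthogonal matrix with rows $w_1,\dots,w_k$. Let row $j$ of $V$ be an optimal allowed probe for the target head $w_j$. Then $O^\top V$ is admissible, and the $k$ excess risks sum to
$$\mathbb E\|O^\top V\phi(x)-B^{*\top}x\|^2\ge0.9k .$$
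For Haar-distributed $O$, each $w_j$ is uniform on the sphere. Averaging over $O$ finishes the proof. ∎

**Proof of Theorem 5.1(a).** The hypothesis forces $b>m$. Hence $k$ is large, $m\le d$, and $b\ge k/(800(L+1))$.

We implement $x\mapsto(GPx)_+$ as follows. If $L=1$, take $W_1=GP$. Otherwise take
$$W_1=\begin{bmatrix}P\\-P\end{bmatrix},\qquad W_2=\dots=W_{L-1}=I_{2m},\qquad W_L=G\,[I_m,\,-I_m],$$
padded with zeros. By Lemma A.4, each layer has norm at most $3\omega(m)$. With the heads of Claim A.1, this network interpolates the data. Claim A.2 then shows that every $\alpha$-approximate minimizer satisfies
$$\Pi/\sqrt T\le\alpha^{(L+1)/2}\sqrt H\,(3\omega(m))^L .$$

Let $V$ be admissible. Apply Claim 4.2 to the hidden layers and then to $V$, using $\bar\sigma_b(W_\ell)\le\mathsf N(W_\ell)/\omega(b)$ and $\bar\sigma_b(V)\le\|V\|_F/\sqrt b$. A ball of radius $2\sqrt k$ is mapped into at most $6^{b(L+1)}\le e^{0.005k}$ balls, each of radius at most
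$$2\sqrt k\,\Big(\frac{2}{\omega(b)}\Big)^L\cdot2K\sqrt{\frac kb}\cdot\frac{\Pi}{\sqrt T}\ \le\ \sqrt k\,K\alpha^{(L+1)/2}\sqrt H\,\Big(\frac{C'\omega(m)}{\omega(b)}\Big)^L .$$
This is at most $0.03\sqrt k$ when the constant in the hypothesis is large enough. Claim A.3 completes the proof. The only random event used was that of Claim A.1, which does not involve the coefficients. ∎

**Proof of Theorem 4.1.** Take $\omega(j)=\sqrt j$. Condition (2) gives $k\ge CLm$, so $b\ge k/(1600L)$. It therefore implies condition (a) of Theorem 5.1. ∎

**Proof of Theorem 5.1(b).** The hypothesis gives $d\ge Cmn_1$. Let $X_t\in\mathbb R^{n_1\times d}$ hold the inputs of task $t$. With probability at least $1-\delta$, we have $\sigma_{n_1}^2(X_t)\ge d/4$ and $y_{t,i}^2\le\Gamma m$ for all $t,i$. Each task is then interpolated by a linear function $\theta_t$ with $\|\theta_t\|^2\le4\Gamma mn_1/d$.

Take $W_1=[I_d,-I_d]^\top$, later layers $I_{2d}$, and heads $(\theta_t,-\theta_t)$. By Claim A.2, every $\alpha$-approximate minimizer satisfies
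$$\frac{K^2\Pi^2}{T}\le\frac{16K^2\alpha^{L+1}\omega(2d)^{2L}\,\Gamma mn_1}{d}\le0.05^2 .$$
Since $\|W\|\le\mathsf N(W)$, every allowed probe computes a $0.05$-Lipschitz function of $x$. By the Gaussian Poincaré inequality, its standard deviation is at most $0.05$. The target function has standard deviation $1$, so the excess risk is at least $0.95^2>0.9$. ∎

**Proof of Corollary 5.2.** Take $\delta=0.01$ and $\alpha=1$, and let $\gamma=\liminf_{j\to\infty}\log\omega(j)/\log j$.

Suppose $\gamma>0$. Fix $L\ge2$ with $\gamma L>3c_0+1$, and let $d=k\to\infty$. Then $\omega(m)\le m=O(\log k)$, so eventually $\omega(b)/(C\omega(m))\ge k^{\gamma/2}$. The left side of condition (a) is at most $k^{3c_0+o(1)}$, so (a) holds.

Suppose $\gamma=0$. Fix $k=L=2$, and let $d\to\infty$ along a sequence on which $\omega(2d)=d^{o(1)}$. The left side of condition (b) is polylogarithmic in $d$, and its right side is $d^{1-o(1)}$. So (b) holds. ∎

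### A.1 Technical Lemmas

**Lemma A.4.** *We have $\omega(b)\bar\sigma_b(W)\le\mathsf N(W)\le\omega(\mathrm{rank}\,W)\|W\|$. Moreover, $\omega$ is nondecreasing and subadditive.*

*Proof.* A symmetric gauge function is convex, permutation invariant, and monotone in the absolute values of its arguments. Set all but the first $b$ singular values to zero, and then average over the cyclic shifts of those $b$. Neither step increases the norm, which gives the lower bound. The remaining statements follow from monotonicity and the triangle inequality. ∎

**Lemma A.5.** *Let $\zeta\sim\mathcal N(0,I_k)$ with $k$ large. Suppose $F:\mathbb R^k\to\mathbb R^k$ maps the centered ball of radius $2\sqrt k$ into a union of $J\le e^{0.005k}$ balls of radius $0.03\sqrt k$. Then $\mathbb E\|F(\zeta)-\zeta\|^2\ge0.9k$.*

*Proof.* Let $q_1,\dots,q_J$ be the centers, and let $e_j$ be a unit vector parallel to $q_j$. On the event $\mathcal E=\{\|\zeta\|\le2\sqrt k\}$, let $q(\zeta)$ be a center nearest to $F(\zeta)$. Then
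$$\|\zeta-q(\zeta)\|^2\ge\|\zeta\|^2-\max_j\langle\zeta,e_j\rangle^2 .$$
Since $\mathbb Ee^{\langle\zeta,e_j\rangle^2/4}=\sqrt2$, Jensen's inequality bounds the expected maximum by $4\log(\sqrt2J)\le0.02k+2$.

For large $k$ we have $\mathbb E\|\zeta\|^2\mathbf 1_{\mathcal E}\ge0.99k$, and therefore $\mathbb E\|\zeta-q(\zeta)\|^2\mathbf 1_{\mathcal E}\ge0.96k$. The triangle inequality in $L^2$ gives
$$\mathbb E\|F(\zeta)-\zeta\|^2\ge(\sqrt{0.96}-0.03)^2k\ge0.9k .\qquad∎$$

## B Proof of Theorem 6.1

The hypothesis implies that $k$ is large, that $m\le d$, and that $b:=\lfloor k/(400(2L+2))\rfloor\ge k/(3200L)$. We work on the event of Claim A.1.

**Claim B.1 (cost of interpolation).** *Every $\alpha$-approximate minimizer has $\Omega\le\tau^{1/(2L+2)}\Omega_1$, where $\Omega_1=7\alpha mL(HM)^{1/(2L+2)}$.*

*Proof.* Let $\beta=(\tau HM)^{1/(2L+2)}$. We build an interpolator in four parts.

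1. The embedding writes $\sqrt\beta\,Px$ into the first $m$ residual coordinates. It costs $m\beta$.
2. Blocks $1,\dots,L-1$ act on those coordinates with $V_\ell=\sqrt\beta\,[I_m,-I_m]^\top$ and $U_\ell=V_\ell^\top$. Each multiplies them by $1+\beta$ and costs $4m\beta$.
3. Block $L$ reads them with $V_L=\sqrt\beta\,G$ and writes into $M$ unused coordinates with $U_L=\sqrt{\beta/M}\,I_M$. It costs at most $4m\beta+\beta$. The new coordinates hold $g\cdot(GPx)_+$ for a scalar $g\ge\beta^{L+1/2}/\sqrt M$.
4. The heads $\bar a_t/g$ read the new coordinates and interpolate the data. They cost at most $\tau HM/\beta^{2L+1}=\beta$.

The total cost is at most $7mL\beta$ and the training loss is zero, which proves the claim. ∎

**Proof of Theorem 6.1.** Consider a ball of radius $r$ entering block $\ell$. Two applications of Claim 4.2 cover its image under $h\mapsto U_\ell(V_\ell h)_+$ by $6^{2b}$ balls of radius $4r\|U_\ell\|_F\|V_\ell\|_F/b$. Adding the original ball, the image of the whole block is covered by $6^{2b}$ balls of radius
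$$r\big(1+4\|U_\ell\|_F\|V_\ell\|_F/b\big).$$
Since $\sum_\ell\|U_\ell\|_F\|V_\ell\|_F\le\Omega/2$, the AM–GM inequality bounds the product of these factors by $(1+C\Omega/k)^L$.

The embedding multiplies radii by at most $2\sqrt{\Omega/b}$. An admissible $V$ has $\|V\|_F\le K\sqrt{k\Omega/\tau}$, so it multiplies radii by at most $2K\sqrt{k\Omega/(\tau b)}$.

A ball of radius $2\sqrt k$ is therefore mapped by $V\phi$ into at most $6^{(2L+2)b}\le e^{0.005k}$ balls, each of radius at most
$$CKL\,\frac{\Omega}{\sqrt\tau}\Big(1+\frac{C\Omega}k\Big)^L\le CKL\,\Omega_1\Big(1+\frac{C\Omega_1}k\Big)^L .$$
The last step uses Claim B.1 and $\tau\ge1$.

Finally, $HM\lesssim\Gamma m^9n_1^3$. The hypothesis thus gives $\Omega_1\le c\sqrt k/(KL)$, with $c$ as small as we wish. The radius is then at most $0.03\sqrt k$, and Claim A.3 applies. ∎

## C Proof of Theorem 7.1

Let $N=n_1T$. Write $\hat{\mathbb E}$ for the average over all source samples, and $\mathbb E$ for the population average with $t$ uniform. A network is viewed as a function $f(t,x)$.

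By standard concentration, with probability at least $1-\delta/2$,
$$\hat{\mathbb E}z^2\le\sigma^2+\varepsilon,\qquad\|\hat{\mathbb E}xx^\top\|\lesssim1,\qquad\frac1{n_1}\sum_iy_{t,i}^2\lesssim\Gamma k\quad\text{for all }t.$$
We work on this event.

**Claim C.1 (norms of a minimizer).** *Every minimizer of (5) has $\hat{\mathcal L}\le\sigma^2+7\varepsilon$, $\|W_\ell\|_F^2\le R$ and $\|a_t\|^2\le R$.*

*Proof.* The teacher is feasible and has objective at most $\sigma^2+7\varepsilon\le7\Gamma$. This gives the first two bounds. Replacing a single head $a_t$ by zero cannot improve the objective, so $\varepsilon\|a_t\|^2\le n_1^{-1}\sum_iy_{t,i}^2$. This gives the third. ∎

Divide each hidden matrix by $\bar s$ and multiply the heads by $\bar s^L$. The predictions and the set of allowed probe functions are unchanged, and now
$$\|W_\ell\|\le1,\qquad\|W_\ell\|_F^2\le R,\qquad\|a_t\|\le\rho:=\bar s^L\sqrt R .\tag{6}$$
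In particular $\|\phi(x)\|\le\|W_1x\|$. Assumption 7.1 gives $\mathbb E\|W_1x\|^2\le R$ and $\mathbb E\|W_1x\|^4\lesssim R^2$.

Let $\mathcal F_q$ be the class of networks with $L-1$ shared layers of width $q$, followed for each task by its own last hidden layer of width $q$ and its own head.

**Claim C.2 (compression).** *If $f$ satisfies (6) and $q\ge L^2R$, there is $\tilde f\in\mathcal F_q$ with*
$$(\mathbb E+\hat{\mathbb E})(f-\tilde f)^2\lesssim\rho^2L^2R^2/q .$$

*Proof.* For a nonzero matrix $W$, sample $q$ column indices independently with probabilities $\pi_j=\|We_j\|^2/\|W\|_F^2$. Let $D$ be the average of the matrices $e_je_j^\top/\pi_j$ over the sampled indices. For $W=0$, put $D=0$. For every vector $u$,
$$\mathbb E_D\|WDu-Wu\|^2\le\|W\|_F^2\|u\|^2/q .$$

Independently, draw $D_\ell$ for $W_{\ell+1}$ and $D^{(t)}$ for $a_t^\top$. Let $g_\ell$ be the pre-activations of $f$, and define
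$$\tilde g_1=g_1,\qquad\tilde g_{\ell+1}=W_{\ell+1}D_\ell(\tilde g_\ell)_+,\qquad\tilde f(t,x)=a_t^\top D^{(t)}(\tilde g_L)_+ .$$
Only the sampled units affect the output, so $\tilde f\in\mathcal F_q$.

Fix $x$ and let $\Delta_\ell=(\mathbb E_D\|\tilde g_\ell-g_\ell\|^2)^{1/2}$. By (6),
$$\Delta_{\ell+1}\le\Delta_\ell+\sqrt{R/q}\,(\|g_1\|+\Delta_\ell).$$
Since $L\sqrt{R/q}\le1$, this gives $\Delta_L\le2L\sqrt{R/q}\,\|g_1\|\le2\|g_1\|$. Hence
$$\big(\mathbb E_D(f-\tilde f)^2\big)^{1/2}\le\rho\Delta_L+3\rho\|g_1\|/\sqrt q\le5\rho L\sqrt{R/q}\,\|W_1x\| .$$
Square this and apply $\mathbb E+\hat{\mathbb E}$, using $(\mathbb E+\hat{\mathbb E})\|W_1x\|^2\lesssim R$. Some realization of the sampling attains the resulting bound. ∎

**Claim C.3 (guarantee on the source tasks).** *Outside a further event of probability $\delta/2$, every minimizer has $\mathbb E(f-f^*)^2\lesssim\varepsilon$.*

*Proof.* Put $B^2=\rho^4R^2/\varepsilon$ and $\psi(r)=\min\{r^2,B^2\}$, which is $2B$-Lipschitz. Since $\mathbb E(f-y)^4\lesssim\rho^4R^2$,
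$$\mathbb E(f-y)^2\le\mathbb E\psi(f-y)+C\varepsilon .\tag{7}$$
Take $q=\lceil B^2\rho^2L^2R^2/\varepsilon^2\rceil$. By Claim C.2, replacing $f$ by $\tilde f$ changes both $\mathbb E\psi(f-y)$ and $\hat{\mathbb E}\psi(f-y)$ by $O(\varepsilon)$.

We use the following result of Bartlett et al. (2019): a ReLU architecture with $S$ parameters and $L'$ layers has pseudodimension $O(SL'\log S)$.

On any finite set of points, $\mathcal F_q$ is realized by one such architecture with $L+1$ layers and $S\lesssim dq+Lq^2+Tq^2$. To see this, supply $\mathbf 1\{t\ne t'\}$ as an extra input to the private units of task $t'$, with a sufficiently negative weight. Thus $\mathcal F_q$ has pseudodimension $O(SL\log S)$.

Subtracting $y$ and clipping to $[-B,B]$ do not increase pseudodimension. Symmetrization, contraction, Dudley's bound and McDiarmid's inequality therefore give, with probability at least $1-\delta/2$,
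$$\sup_{\tilde f\in\mathcal F_q}(\mathbb E-\hat{\mathbb E})\,\psi(\tilde f-y)\lesssim B^2\sqrt{\frac{SL\log S+\log(1/\delta)}{N}} .$$
These steps require only that the samples be independent. We have $S/N\lesssim Lq^2(1+d/T)/n_1$, and both $B$ and $q$ are polynomial in $R\bar s^L$. The hypothesis on $n_1$ thus makes the right side at most $\varepsilon$.

Combining these bounds with Claim C.1,
$$\sigma^2+\mathbb E(f-f^*)^2=\mathbb E(f-y)^2\le\hat{\mathbb E}\psi(f-y)+C\varepsilon\le\hat{\mathcal L}+C\varepsilon\le\sigma^2+C\varepsilon .\qquad∎$$

**Proof of Theorem 7.1.** Fix a minimizer, and let $r=K\|A\|_F/\sqrt T\le K\rho$. Consider the probe $v^\circ=\sum_t\xi_ta_t$. Assumption 7.3 and Claim C.3 give
$$\mathbb E_\xi\,\mathrm{ER}(v^\circ)\lesssim\varepsilon,\qquad\mathbb E_\xi\|v^\circ\|^2\lesssim\|A\|_F^2/T .$$
By Markov's inequality, $\|v^\circ\|>r$ has probability $O(K^{-2})=O(\varepsilon/k)$. On that event use the zero probe, whose risk is at most $8k$. It follows that $\mathrm{PR}_K\lesssim\varepsilon$.

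Now fix the target task, and define $\psi$ with $B^2=(K\rho)^4R^2/\varepsilon$. Then (7) holds on the target task for every probe of norm at most $r$. By symmetrization and contraction, the expected uniform deviation of the $\psi$-loss over these probes is at most
$$CBr\sqrt{\mathbb E\|\phi(x)\|^2/n_2}\le CBK\rho\sqrt{R/n_2}\le\varepsilon .$$
The probe $\hat v$ minimizes the empirical squared loss, which dominates the empirical $\psi$-loss. Its expected excess risk is therefore at most $\min_{\|v\|\le r}\mathrm{ER}(v)+C\varepsilon$. Averaging over the target task completes the proof. ∎
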